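# Low-rank Tensor Estimation via Riemannian Gauss-Newton without Restricted Isometry: Second-Order Convergence and Exact Statistical Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Riemannian Gauss-Newton (RGN) method for estimating a low Tucker rank tensor from $n$ noisy linear measurements. Luo and Zhang (2023) proved local quadratic convergence under the tensor restricted isometry property (TRIP) and asked for a theory without it. We replace TRIP by a moment condition on the one-dimensional marginals of a random design. The condition covers rank-1 projections, for which TRIP degenerates until $n$ is comparable to the number of entries of the tensor. The unmodified algorithm converges doubly exponentially, from a constant fraction of the least singular value, once $n$ exceeds the number $D$ of free parameters by a polylogarithmic factor. This local guarantee needs no resampling and does not involve the condition number. We also identify the leading term of the statistical error, which gives the Cramér–Rao value $\sigma^2D/n$ for isotropic designs with Gaussian noise. The starting point must not depend too much on any single observation, and we prove that this requirement cannot be dropped. For Gaussian rank-1 projections we give a spectral initialization that meets it.

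## 1 Introduction

Tensor-valued parameters appear in neuroimaging, relational data analysis and image compression. They usually have far more entries than there are observations, so estimation relies on low-rank structure. We consider the model

$$y_i=\langle\mathcal A_i,\mathcal X^*\rangle+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $\mathcal X^*\in\mathbb R^{p_1\times\cdots\times p_d}$, $d\ge2$, has known Tucker rank $\mathbf r=(r_1,\dots,r_d)$. The number of free parameters is

$$D=\prod_kr_k+\sum_kr_k(p_k-r_k).$$

We write $\lambda$ for the smallest nonzero singular value among the matricizations of $\mathcal X^*$. Designs of interest include:

- **Tensor regression**, where $\mathcal A_i$ is dense and may have dependent entries or heavier than Gaussian tails.
- **Rank-1 projections**, where $\mathcal A_i=a_{i1}\circ\cdots\circ a_{id}$ for random vectors $a_{ik}\in\mathbb R^{p_k}$. Each such measurement is stored with $\sum_kp_k$ numbers.

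RGN alternates a least squares fit on a tangent space with a truncation to rank $\mathbf r$. Suppose the measurement map $\mathscr A$ satisfies TRIP with constants $R_{2\mathbf r}\le R_{3\mathbf r}<1$. This means that it preserves the squared norms of tensors of rank at most $j\mathbf r$ up to factors $1\pm R_{j\mathbf r}$. Put $L_0=d(\sqrt d+1)\big(1+R_{3\mathbf r}/(1-R_{2\mathbf r})\big)$. The main theorem of Luo and Zhang (2023) states that if $\|\mathcal X^0-\mathcal X^*\|\le\lambda/(4L_0)$, then

$$\|\mathcal X^{t+1}-\mathcal X^*\|\le\frac{L_0}{\lambda}\|\mathcal X^t-\mathcal X^*\|^2+\frac{\sqrt d+1}{1-R_{2\mathbf r}}\,\xi,\tag{2}$$

where $\xi$ is the norm of the best rank-$2\mathbf r$ approximation of $\mathscr A^*\varepsilon$.

This bound degenerates for Gaussian rank-1 projections. Take $p_k=p$. The quantity $n^{-1}\sum_i\langle\mathcal A_i,\mathcal W\rangle^2$ is of order one at a fixed unit rank-one tensor $\mathcal W$, but of order at least $p^d/n$ at $\mathcal W=\mathcal A_1/\|\mathcal A_1\|$. However $\mathscr A$ is rescaled, $1-R_{2\mathbf r}$ is therefore at most of order $n/p^d$, and the radius in (2) is at most of order $\lambda n/p^d$. Luo and Zhang nevertheless observed quadratic convergence for this design, and they listed a theory without TRIP as their first open problem.

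### 1.1 Our Contributions

Theorem 1 removes TRIP for every i.i.d. design whose one-dimensional marginals are nondegenerate and have polynomially growing moments. Let $\sigma$ be the noise level and suppose $n\gtrsim(1+\sigma^2/\lambda^2)D\operatorname{polylog}n$. From a stable starting point (Definition 1) at distance $\rho\lambda$, with $\rho$ at most a small constant, we prove that for all $t\ge1$,

$$\|\mathcal X^t-\mathcal X^*-\mathcal N\|\le\lambda(C\rho)^{2^t}+\sigma\Big(1+\frac\sigma\lambda\Big)\frac{D\operatorname{polylog}n}{n}.$$

Here $\mathcal N$ is an explicit linear function of the noise. For isotropic designs with Gaussian noise, $\mathbb E\|\mathcal N\|^2=\sigma^2D/n$. So the theorem identifies the statistical error exactly to first order, whereas (2) bounds it up to a constant factor.

Every starting point that is independent of the sample is stable. Theorem 2 shows that some condition of this kind is necessary: for rank-1 projections with $n=o(p^d)$, there are starting points from which a step multiplies the error by about $1-1/d$. Theorem 3 constructs a stable starting point from the same data. For bounded rank, condition number and $\sigma/\lambda$, this gives a complete algorithm for Gaussian rank-1 projections that uses $p\operatorname{polylog}p$ measurements.

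| Work | Design | Sample size for a constant radius | Convergence | Statistical error |
|---|---|---|---|---|
| Luo and Zhang (2023) | i.i.d. sub-Gaussian entries | $D$ | quadratic | optimal rate |
| Luo and Zhang (2023) | rank-1 projections | at least $p^d$ | quadratic | as in (2) |
| Huang (2024) | phase retrieval | $p\log^3p$ | quadratic plus a linear term | noiseless |
| This paper | any design in Assumption 1 | $D\operatorname{polylog}n$ | $2^{-2^t}$ | exact leading term |

*Table 1. Local guarantees for Gauss-Newton methods without resampling, for fixed $d$ and bounded $\sigma/\lambda$.*

### 1.2 Related Literature

First, several papers analyze RGN under restricted isometry. Luo and Zhang (2024) extend (2) to tensor responses and overspecified ranks. Wu, Cai, Xu and Yang (2026) obtain the optimal rank dependence for Gaussian matrix sensing with spectral initialization. For dense Gaussian tensor designs, the sharp error $\sigma^2D/n$ was reached by the sketching estimator of Zhang et al. (2020).

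Second, there is work on particular designs that lack restricted isometry. Rank-one measurements were studied for matrices by Cai and Zhang (2015), Li et al. (2021) and McRae (2026), and for sparse CP tensors by Hao, Zhang and Cheng (2020). For phase retrieval, Gao and Xu (2017) prove quadratic convergence with fresh samples at each step. Huang (2024) removes the resampling, but a linear term remains in his error recursion.

The closest result to ours is that of Cai, Lu and You (2026) on RGN for matrix completion. They start from an independent point, control finitely many steps by the leave-one-out method (see Ma et al., 2020), and finish with a deterministic argument. Our treatment of very small noise follows the same pattern. These analyses use the algebraic form of their designs. We know of no earlier quadratic convergence theorem with a constant radius and nearly $D$ samples for rank-1 projections of higher-order tensors, or under a general moment condition.

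Finally, our main tool, Lemma 3, draws on the principle that differential privacy implies generalization (Dwork et al., 2015; Bassily et al., 2016). Its proof borrows three devices:

- conditioning on a private output and revealing the sample sequentially (Rogers et al., 2016; Steinke, Nasr and Jagielski, 2023);
- adding noise only in the analysis (Neu et al., 2021);
- exploiting the invariance of multilinear forms under Gaussian smoothing (Catoni and Giulini, 2017).

We combine them into an operator-norm bound for empirical tensors at data-dependent arguments.

### 1.3 Organization of the Paper

Section 2 describes RGN in local coordinates. Section 3 states the convergence and optimality results, and Section 4 applies them. Section 5 discusses limitations. All proofs are in Appendix A.

### 1.4 Notation and Preliminaries

The Euclidean, Frobenius and Hilbert–Schmidt norms are all written $\|\cdot\|$. The operator norm is $\|\cdot\|_{\rm op}$. We use $\mathcal M_k$ for mode-$k$ matricization and $\times_k$ for the mode-$k$ product.

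Write $\mathcal X^*=\mathcal S\times_{k=1}^dU_k$, where $U_k$ has orthonormal columns and orthonormal complement $U_{k\perp}$. The condition number is $\kappa=\max_k\|\mathcal M_k(\mathcal X^*)\|_{\rm op}/\lambda$. The positive constants $c,C$ depend only on $d$ and on the parameters $K,\beta$ of Assumption 1, and they may change from line to line.

## 2 Algorithm

The tensors of Tucker rank $\mathbf r$ form a smooth manifold $\mathbb M_{\mathbf r}$ of dimension $D$ (Koch and Lubich, 2010). Let $T_{\mathcal X}$ be its tangent space at $\mathcal X$. The RGN iteration of Luo and Zhang is

$$\mathcal Z^{t+1}=\operatorname*{arg\,min}_{\mathcal Z\in T_{\mathcal X^t}}\sum_{i=1}^n(y_i-\langle\mathcal A_i,\mathcal Z\rangle)^2,\qquad\mathcal X^{t+1}=\mathcal H_{\mathbf r}(\mathcal Z^{t+1}).\tag{3}$$

The retraction $\mathcal H_{\mathbf r}$ projects each mode $k$ onto the top $r_k$ left singular vectors of the mode-$k$ matricization. T-HOSVD computes all $d$ projectors from its input. ST-HOSVD computes and applies them one mode at a time. Either may be used.

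The iteration commutes with rescaling. **In this section and in Appendix A we normalize $\lambda=1$.**

### 2.1 The Local Geometry of the Tucker Manifold

Let $\Lambda_k=(\mathcal M_k(\mathcal S)\mathcal M_k(\mathcal S)^\top)^{1/2}\succeq I$. For $\theta=(\mathcal B,\Theta_1,\dots,\Theta_d)\in\mathbb R^D$, with $\mathcal B\in\mathbb R^{r_1\times\cdots\times r_d}$ and $\Theta_k\in\mathbb R^{(p_k-r_k)\times r_k}$, define

$$F(\theta)=(\mathcal S+\mathcal B)\times_{k=1}^d(U_k+U_{k\perp}\Theta_k\Lambda_k^{-1}).$$

Let $J(\theta)$ be the derivative of $F$, and put

$$R(\theta)=F(\theta)-\mathcal X^*-J(\theta)\theta,\qquad G(\theta,v)=F(\theta)+J(\theta)(v-\theta)=\mathcal X^*+R(\theta)+J(\theta)v.$$

The factors $\Lambda_k^{-1}$ make the following bounds independent of $\kappa$.

**Lemma 1 (Polynomial Coordinates).**

(a) $F(\theta)=\mathcal X^*+\sum_{m=1}^{d+1}F_m[\theta,\dots,\theta]$, where the $F_m$ are symmetric multilinear maps of norm at most $C$ and $F_1$ is an isometry onto $T_{\mathcal X^*}$.

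(b) On a ball $\|\theta\|\le c$, the map $F$ takes values in $\mathbb M_{\mathbf r}$ and distorts distances by a factor of at most $2$. For such $\theta$, the map $G(\theta,\cdot)$ is an affine bijection onto $T_{F(\theta)}$.

(c) If $\mathcal X$ has Tucker rank at most $\mathbf r$ and $\|\mathcal X-\mathcal X^*\|\le1/2$, then $\mathcal X=F(\theta)$ with $\|\theta\|\le2\|\mathcal X-\mathcal X^*\|$.

**Lemma 2 (Lipschitz Retraction).** The map $\Pi=F^{-1}\circ\mathcal H_{\mathbf r}$ is well defined and $C$-Lipschitz on a ball of radius $c$ about $\mathcal X^*$. It satisfies $\Pi(F(\theta))=\theta$ for $\|\theta\|\le c/2$.

We set $\Pi=0$ outside this ball.

### 2.2 Riemannian Gauss-Newton in Coordinates

Put $\phi_i(\theta)=J(\theta)^*\mathcal A_i\in\mathbb R^D$. The normal equation of (3) at $F(\theta)$ is

$$\Psi(\theta,v):=\frac1n\sum_i\big(\langle\mathcal A_i,G(\theta,v)\rangle-y_i\big)\phi_i(\theta)=H(\theta)v+b(\theta)-g(\theta)=0,$$

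where

$$H=\frac1n\sum_i\phi_i\phi_i^\top,\qquad b=\frac1n\sum_i\langle\mathcal A_i,R\rangle\phi_i,\qquad g=\frac1n\sum_i\varepsilon_i\phi_i.$$

Let $v(\theta)$ be its minimum-norm solution. In these coordinates an RGN step is

$$\Phi(\theta)=\Pi\big(G(\theta,v(\theta))\big).$$

## 3 Theoretical Analysis

### 3.1 Moment Condition and Stability

**Assumption 1.** The pairs $z_i=(\mathcal A_i,\varepsilon_i)$ are i.i.d. and $\mathbb E[\varepsilon_1\mathcal A_1]=0$. There are $K\ge1$, $\beta\ge1/2$ and $\sigma\ge0$ such that, for every fixed tensor $\mathcal W$ and every $q\ge2$,

$$\|\langle\mathcal A_1,\mathcal W\rangle\|_{L_2}\ge\frac{\|\mathcal W\|}K,\qquad\|\langle\mathcal A_1,\mathcal W\rangle\|_{L_q}\le Kq^\beta\|\mathcal W\|,\qquad\|\varepsilon_1\|_{L_q}\le\sigma q^\beta.$$

Throughout, $n\ge3$ and

$$\ell=\log^4n,\qquad\tau=\ell^{2\beta}\sqrt{D/n}.$$

A condition $\tau\le c$ forces $n\ge c^{-2}$, so under it we may take $n$ to be large.

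**Definition 1 (Stability).** A vector $u$ depending on the sample is *$(a,\delta)$-stable* if there are *companions* $u^{(1)},\dots,u^{(n)}$, with $u^{(i)}$ a function of $(z_j)_{j\ne i}$, such that with probability at least $1-\delta$,

$$\|u\|\le a\qquad\text{and}\qquad\max_i\|u-u^{(i)}\|\le a/\sqrt n.$$

An empirical multilinear form of order three or more need not concentrate uniformly when $n$ is nearly linear in the dimension. The next lemma shows that it does concentrate when all but two of its arguments are stable.

**Lemma 3 (Concentration at Stable Arguments).** Let $0\le m\le2d$, $M\le dD$ and $\tau\le c$. Let $Q(z)$ be an $(m+2)$-linear form on $\mathbb R^M$ such that

$$\|Q(z_1)[x_1,\dots,x_{m+2}]\|_{L_q}\le q^{2\beta}$$

for all fixed unit vectors $x_l$ and all $q\ge2$. Put $\Gamma=n^{-1}\sum_iQ(z_i)-\mathbb EQ(z_1)$. If $u_1,\dots,u_m$ are $(1,\delta)$-stable and $\delta\ge e^{-\ell}$, then with probability at least $1-n^C\delta$,

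$$\sup_{\|h_1\|,\dots,\|h_m\|\le n^{-1/2}}\big\|\Gamma[u_1+h_1,\dots,u_m+h_m,\cdot,\cdot]\big\|_{\rm op}\le C\ell^{2\beta}\sqrt{M/n}.$$

### 3.2 Main Convergence Results

Let $P_*$ be the orthogonal projector onto $T_{\mathcal X^*}$. Let $\Sigma_*$ be the second-moment operator of $P_*\mathcal A_1$ on that space, and define

$$\mathcal N=\Sigma_*^{-1}P_*\Big(\frac1n\sum_i\varepsilon_i\mathcal A_i\Big).$$

**Theorem 1 (Convergence of RGN without TRIP).** Under Assumption 1 there are constants $c,C$, with $Cc\le1/2$, for which the following holds. Suppose that

- $(1+\sigma/\lambda)\tau\le c$;
- $\mathcal X^0$ has Tucker rank at most $\mathbf r$, and $\mathcal X^0-\mathcal X^*$ is $(\rho\lambda,e^{-\ell/2})$-stable for some $0<\rho\le c$.

Then, with probability at least $1-e^{-\ell/4}$, every least squares problem in (3) has a unique solution, and for all $t\ge1$,

$$\|\mathcal X^t-\mathcal X^*-\mathcal N\|\le\lambda(C\rho)^{2^t}+C\sigma(1+\sigma/\lambda)\tau^2.\tag{4}$$

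In particular, if $\sigma=0$, then $n\gtrsim D\log^{16\beta}n$ suffices for $\|\mathcal X^t-\mathcal X^*\|\le2^{-2^t}\lambda$ to hold for all $t\ge1$.

**Remark 1 (Initialization).** If $\mathcal X^0$ is deterministic or independent of the sample, condition on it and take every companion equal to $\mathcal X^0-\mathcal X^*$. Stability then reduces to $\|\mathcal X^0-\mathcal X^*\|\le\rho\lambda$. Stability is assumed only for $\mathcal X^0$, and all iterations reuse the same sample.

**Remark 2 (Sample Size).** If $n<D$, the problem in (3) has no unique solution. The dependence on the dimensions and ranks is therefore optimal up to logarithms.

### 3.3 Optimality of RGN

**Corollary 1 (Exact Statistical Error).** In the setting of Theorem 1, fix $d,K,\beta$ and let $\sigma>0$. Suppose that $(1+\sigma/\lambda)\ell^{2\beta}\tau\to0$ and $t\ge\log_2\log_2(n\lambda/\sigma)$. Then

$$\|\mathcal X^t-\mathcal X^*\|=O_P\big(\sigma\sqrt{D/n}\big).$$

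Suppose in addition that $D\to\infty$, the design is isotropic, and $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $\mathcal A_i$. Then

$$\|\mathcal X^t-\mathcal X^*\|^2=(1+o_P(1))\,\sigma^2D/n.$$

In the last setting the Fisher information on $T_{\mathcal X^*}$ is $n\sigma^{-2}I$, so $\sigma^2D/n$ is the Cramér–Rao value.

The next theorem shows that Theorem 1 fails if stability is replaced by closeness alone.

**Theorem 2 (Closeness Is Not Enough).** Let $\mathcal X^*=e_1\circ\cdots\circ e_1$ with $p_k=p$, and take noiseless standard Gaussian rank-1 projections, with $\beta=d/2$. Let $p\to\infty$ with $\tau\to0$ and $n=o(p^d)$. For every fixed $0<\rho\le c$, there is a rank-one tensor $\mathcal X^0$, depending only on the first measurement, such that with probability tending to one,

$$\big|\|\mathcal X^0-\mathcal X^*\|-\rho\big|\le C\rho^2,\qquad\big|\|\mathcal X^1-\mathcal X^*\|-(1-1/d)\rho\big|\le C\rho^2.$$

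So for this design, inequality (2) cannot hold uniformly on a ball of constant radius with a dimension-free constant.

## 4 Implications in Statistics and Machine Learning

### 4.1 Tensor Regression

Assumption 1 does not require independent entries. It holds with $\beta=1/2$ for sub-Gaussian designs with well-conditioned covariance. It holds with $\beta=1$ for isotropic log-concave designs, whose marginals are sub-exponential. The noise may be heteroskedastic.

### 4.2 Tensor Estimation via Rank-1 Projections

**Lemma 4 (Moments of Rank-1 Designs).** Let $a_1,\dots,a_d$ be independent and isotropic, with $\|\langle a_k,x\rangle\|_{L_q}\le K_0\sqrt q\|x\|$ for all $q\ge2$, where $K_0\ge1$. Then $a_1\circ\cdots\circ a_d$ is isotropic and satisfies the design conditions of Assumption 1 with $K=K_0^d$ and $\beta=d/2$.

Theorem 1 therefore covers all sub-Gaussian rank-1 projections. For Gaussian vectors we can also supply the starting point. Let $\widehat P_k$ project onto the top $r_k$ eigenvectors of

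$$\widehat\Omega_k=\frac1{2n}\sum_iy_i^2(a_{ik}a_{ik}^\top-I),\qquad\text{and set}\qquad\mathcal X^0=\Big(\frac1n\sum_iy_i\mathcal A_i\Big)\times_{k=1}^d\widehat P_k.\tag{5}$$

Matrices of this type are classical. They underlie principal Hessian directions (Li, 1992) and spectral initialization for phase retrieval (Netrapalli, Jain and Sanghavi, 2013). What we need from them is stability.

**Theorem 3 (RGN for Rank-1 Projections).** Let $a_{ik}\sim N(0,I)$ and $\varepsilon_i\sim N(0,\sigma^2)$ be independent. Take $\beta=(d+1)/2$ and $\mu=(\|\mathcal X^*\|^2+\sigma^2)/\lambda^2$. If

$$n\ge C\kappa^2\mu^2D\log^{8d+8}n,$$

then (5) satisfies the hypotheses of Theorem 1 with $\rho$ a constant multiple of $\kappa\mu\tau$. Hence (4) holds with probability at least $1-e^{-\ell/4}$, with no sample splitting at any stage.

For bounded $\mathbf r$, $\kappa$ and $\sigma/\lambda$, this sample size is nearly linear in $\max_kp_k$ at every fixed order $d$. By comparison, the initialization of Luo and Zhang (2023) for dense Gaussian designs uses order $p^{d/2}$ samples.

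## 5 Conclusion and Discussions

For random designs, RGN needs no restricted isometry to converge at second order or to attain the optimal statistical error. This answers the question of Luo and Zhang for rank-1 projections and for every other design satisfying Assumption 1.

Several limitations remain. First, tensor completion, the other example in their question, does not satisfy Assumption 1 with bounded $K$ and is not covered.

Second, when TRIP holds with good constants, (2) keeps some advantages. It is deterministic, holds for all nearby starting points, and compares consecutive errors. Our bound (4) is a doubly exponential envelope, that is, R-quadratic convergence.

Finally, we have not optimized the powers of $\log n$, the dependence of the constants on $d$, or the factor $\kappa^2\mu^2$ in Theorem 3.

## Appendix A. Proofs

Recall that $\lambda=1$. We use three standard facts.

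**Tail bound.** If each of the $M$ coordinates of a random vector $\eta$ has $L_\ell$ norm at most $a$, then Minkowski's and Markov's inequalities give

$$\mathbb P\big(\|\eta\|>3a\sqrt M\big)\le e^{-\ell}.\tag{6}$$

**Matrix Freedman inequality** (Tropp, 2011, Corollary 1.3). Let $Y_i$ be $M\times M$ martingale differences with $\|Y_i\|_{\rm op}\le L$. Let $V$ be the larger of $\|\sum_i\mathbb E_{i-1}Y_iY_i^\top\|_{\rm op}$ and $\|\sum_i\mathbb E_{i-1}Y_i^\top Y_i\|_{\rm op}$. Then, for $x,V_0>0$,

$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|_{\rm op}\ge x,\ V\le V_0\Big)\le2M\exp\Big(-\frac{x^2/2}{V_0+Lx/3}\Big).$$

**Davis–Kahan theorem** (Davis and Kahan, 1970). Let $P,P'$ be the top-$r$ eigenprojectors of symmetric matrices $\Omega,\Omega'$. If the $r$th eigenvalue of $\Omega'$ exceeds all but the top $r$ eigenvalues of $\Omega$ by at least $1/2$, then $\|P-P'\|\le2\sqrt2\,\|(\Omega-\Omega')P'\|$.

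### A.1 Proof of Lemma 1

(a) Expand $F(\theta)-\mathcal X^*$ into monomials. Each is multilinear in a nonempty set of the blocks $\mathcal B,\Theta_1,\dots,\Theta_d$, and its norm is at most the product of the norms of those blocks. If the monomial contains $\mathcal B$, this follows from $\|\Lambda_k^{-1}\|_{\rm op}\le1$. Otherwise it contains some $\Theta_k$, and we also use that $\Lambda_k^{-1}\mathcal M_k(\mathcal S)$ has orthonormal rows.

Grouping by degree and symmetrizing gives the $F_m$. The $d+1$ linear monomials are isometries with mutually orthogonal ranges, so $F_1$ is an isometry. Its range is identified in (b).

(b) For small $\theta$ we have $\|J(\theta)-F_1\|_{\rm op}\le1/2$. This gives the distortion bound and shows that $J(\theta)$ is injective. A tensor of rank at most $\mathbf r$ at distance less than $1$ from $\mathcal X^*$ has rank exactly $\mathbf r$, so $F(\theta)\in\mathbb M_{\mathbf r}$. By a dimension count, $J(\theta)$ has range $T_{F(\theta)}$. This space contains $F(\theta)$ because $\mathbb M_{\mathbf r}$ is a cone.

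(c) Let $\widetilde U_k\in\mathbb R^{p_k\times r_k}$ be Tucker factors of $\mathcal X$, and define $\mathcal B$ by $\mathcal S+\mathcal B=\mathcal X\times_{k=1}^dU_k^\top$. Since $\|\mathcal B\|\le1/2$, the matrix $\Lambda_k^{-1}\mathcal M_k(\mathcal S+\mathcal B)$ has $r_k$ singular values of at least $1/2$. Hence $U_k^\top\widetilde U_k$ is invertible, and

$$\mathcal X=(\mathcal S+\mathcal B)\times_{k=1}^d\widetilde U_k(U_k^\top\widetilde U_k)^{-1},$$

which has the form $F(\theta)$. Keeping only the orthogonal components with at most one factor $U_{k\perp}$ gives

$$\|\mathcal X-\mathcal X^*\|^2\ge\|\mathcal B\|^2+\sum_k\|\Theta_k\Lambda_k^{-1}\mathcal M_k(\mathcal S+\mathcal B)\|^2\ge\|\theta\|^2/4.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

We use a perturbation argument of Wedin's type. Let $Y,Y'$ be within $1/4$ of $\mathcal M_k(\mathcal X^*)$. Their top $r_k$ singular values are at least $3/4$, and the others are at most $1/4$. Let $P,P'$ and $Q,Q'$ be their leading left and right singular projectors. Put

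$$\Delta=\|Y-Y'\|,\qquad\alpha_1=\|P^\perp P'\|=\|PP'^\perp\|,\qquad\alpha_2=\|Q^\perp Q'\|.$$

Then

$$\tfrac34\alpha_1\le\|P^\perp P'Y'\|=\|P^\perp Y'Q'\|\le\Delta+\tfrac14\alpha_2.$$

Transposing gives $\tfrac34\alpha_2\le\Delta+\tfrac14\alpha_1$, so $\alpha_1,\alpha_2\le2\Delta$. Since $P-P'=PP'^\perp-P^\perp P'$,

$$\|(P-P')Y'\|\le\tfrac14\alpha_1+\Delta+\tfrac14\alpha_2\le2\Delta.$$

Truncation of one mode is therefore $3$-Lipschitz within distance $1/4$ of $\mathcal X^*$, and it fixes $\mathcal X^*$. By composition, ST-HOSVD is $3^d$-Lipschitz within distance $3^{-d}/4$. Replacing the projectors one at a time shows that T-HOSVD is $(1+2d)$-Lipschitz there. Both maps fix $\mathbb M_{\mathbf r}$ and return tensors of rank at most $\mathbf r$. Lemma 1(b) and (c) finish the proof. $\blacksquare$

### A.3 Proof of Lemma 3

Put $\tau_M=\ell^{2\beta}\sqrt{M/n}$ and $\nu=(M\ell)^{-1/2}\ge n^{-1/2}$. Stack $u=(u_1,\dots,u_m)$, and stack the companions into $u^{(i)}$. Let $\gamma=(\gamma_1,\dots,\gamma_m)$ be standard Gaussian and independent of the sample, and set

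$$w=u+\nu\gamma,\qquad w^{(i)}=u^{(i)}+\nu\gamma.$$

We prove the bound at $w$ and then remove $\gamma$. Write $\mathsf P$ for the law of $z_1$, and let $\mathcal F_i$ be generated by $w,z_1,\dots,z_i$.

**Step 1: $w$ is nearly independent of each observation.** Fix a sample on which all the stability bounds hold. Then $\alpha:=\|u-u^{(i)}\|/\nu\le\sqrt{mM\ell/n}\le1$. Under either of the Gaussian laws of $w$ and $w^{(i)}$, the log-likelihood ratio against the other has law $N(\alpha^2/2,\alpha^2)$. It exceeds

$$\eta:=2\ell\sqrt{mM/n}\le C\tau_M\le1/2$$

with probability at most $e^{-\ell}$. Put $\delta_1=(m+1)\delta$. Averaging over the sample, every $[0,1]$-valued function $f$ satisfies

$$\mathbb Ef(w,z_{\le i})\le e^\eta\,\mathbb Ef(w^{(i)},z_{\le i})+\delta_1,$$

and the same holds with $w$ and $w^{(i)}$ exchanged.

Let $\bar f$ be the $\mathsf P$-average of $f$ in its last argument. Since $z_i$ is independent of $(w^{(i)},z_{<i})$, the functions $f$ and $\bar f$ have the same mean at $w^{(i)}$. Two applications of the last display give, at $w$,

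$$\mathbb Ef\le e^{2\eta}\,\mathbb E\bar f+3\delta_1,\qquad\mathbb E\bar f\le e^{2\eta}\,\mathbb Ef+3\delta_1.\tag{7}$$

**Step 2: conditional laws.** Given the sample, $w$ has a positive density. By Bayes' formula, the law of $z_i$ given $\mathcal F_{i-1}$ therefore has a density $\pi_i$ with respect to $\mathsf P$. Put

$$\chi_i=(\pi_i-e^{2\eta})_++(e^{-2\eta}-\pi_i)_+.$$

Apply the first inequality in (7) to the indicator of $\{\pi_i>e^{2\eta}\}$, and the second to the indicator of $\{\pi_i<e^{-2\eta}\}$. This gives $\mathbb E\int\chi_i\,d\mathsf P\le6\delta_1$. By Markov's inequality, except with probability $6n^3\delta_1$,

$$|\pi_i-1|\le4\eta+\chi_i\quad\text{and}\quad\int\chi_i\,d\mathsf P\le n^{-2}\qquad\text{for all }i.\tag{8}$$

**Step 3: concentration at $w$.** Define the matrix $Q_w(z)=Q(z)[w_1,\dots,w_m,\cdot,\cdot]$ if $\max_l\|w_l\|\le4$, and $Q_w=0$ otherwise. The second case has probability at most $C\delta$, since $\|\gamma_l\|\le\sqrt M+\sqrt{2\ell}$ except with probability $e^{-\ell}$.

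Let $L=3\cdot4^mM\ell^{2\beta}\le n$, and set

$$\widetilde Q_w=Q_w\mathbf 1\{\|Q_w\|\le L\},\qquad Y_w=\widetilde Q_w-\int\widetilde Q_w\,d\mathsf P.$$

For each fixed $w$, (6) gives $\mathsf P(Q_w\ne\widetilde Q_w)\le e^{-\ell}$. By Cauchy–Schwarz, truncation changes the mean by at most $CMe^{-\ell/2}\le1/n$. By (7), $Q_w(z_i)=\widetilde Q_w(z_i)$ for all $i$, except with probability $Cn\delta$.

For fixed $w$ and unit vectors $x,x'$ we have $\int(x^\top Y_wx')^2d\mathsf P\le C$. Summing over a basis shows that $\int Y_wY_w^\top d\mathsf P$ and $\int Y_w^\top Y_w\,d\mathsf P$ have operator norm at most $CM$. Also $\|Y_w\|\le2L$. On the event (8), therefore,

$$\|\mathbb E[Y_w(z_i)\mid\mathcal F_{i-1}]\|_{\rm op}=\Big\|\int Y_w(\pi_i-1)\,d\mathsf P\Big\|_{\rm op}\le C\eta+2L/n^2\le C\tau_M.$$

On the same event $\pi_i\le3+\chi_i$, so both conditional second moments of $Y_w(z_i)$ have operator norm at most $CM+4L^2/n^2\le CM$.

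Apply Freedman's inequality to the differences $Y_w(z_i)-\mathbb E[Y_w(z_i)\mid\mathcal F_{i-1}]$, which have norm at most $4L$. On (8), except with probability $2Me^{-\ell}$, their average has operator norm at most

$$C\big(\sqrt{M\ell/n}+L\ell/n\big)\le C\tau_M.$$

Here we used $\beta\ge1/2$. Altogether,

$$\mathbb P\big(\|\Gamma[w_1,\dots,w_m,\cdot,\cdot]\|_{\rm op}>C\tau_M\big)\le Cn^3\delta.\tag{9}$$

**Step 4: removing the Gaussian.** Outside a set of samples of probability $n^C\delta$, the following three statements hold:

- the event in (9) has conditional probability at most $n^{-4m-10}$ over $\gamma$, by Markov's inequality;
- the coefficient array of $\Gamma$ has norm at most $n^{m+2}$, by (6);
- $\|u_l\|\le1$ for all $l$.

For such a sample, Cauchy–Schwarz and $\mathbb E_\gamma\|w_l\|^4\le C$ give

$$\mathbb E_\gamma\|\Gamma[w_1,\dots,w_m,\cdot,\cdot]\|_{\rm op}^2\le C\tau_M^2+Cn^{2m+4}n^{-2m-5}\le C\tau_M^2.$$

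For any $h_l$ we have $\mathbb E_\gamma[(1+\langle\gamma_l,h_l\rangle/\nu)w_l]=u_l+h_l$. The $\gamma_l$ are independent and $\Gamma$ is multilinear, so

$$\Gamma[u_1+h_1,\dots,u_m+h_m,\cdot,\cdot]=\mathbb E_\gamma\Big[\prod_{l=1}^m\Big(1+\frac{\langle\gamma_l,h_l\rangle}\nu\Big)\,\Gamma[w_1,\dots,w_m,\cdot,\cdot]\Big].$$

If all $\|h_l\|\le\nu$, the product has second moment at most $2^m$. Cauchy–Schwarz now gives the claim for all such $h_l$ simultaneously. $\blacksquare$

We also apply Lemma 3 to linear forms, by adding a dummy argument, and to arguments of unequal dimensions, by padding with zeros.

### A.4 Proof of Theorem 1

Put $\zeta=\sigma\tau$ and $\bar H=\mathbb EH(0)\succeq K^{-2}I$. Then $\mathcal N=F_1\bar H^{-1}g(0)$.

#### A.4.1 Key Lemma

**Lemma 5 (One Step from a Stable Point).** Let $\tau+\zeta\le c$. Let $\theta$ be $(s,\delta)$-stable, with $0<s\le c$ and $\delta\ge e^{-\ell}$. Let $\mathbb B$ be the closed ball of radius $s/\sqrt n$ about $\theta$, and put $\delta'=e^{C\log^2n}\delta$. Except with probability $\delta'$, the following hold for all $x\in\mathbb B$.

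(i) $H(x)$ is invertible, $G(x,v(x))$ lies in the ball of Lemma 2, $\|\Phi(x)\|\le C(s^2+\zeta)$, and

$$\|F(\Phi(x))-\mathcal X^*-\mathcal N\|\le C(s^2+\zeta^2+\zeta\tau).$$

(ii) $\|\Phi(x)-\Phi(\theta)\|\le\frac12\|x-\theta\|$.

Moreover, $\Phi(\theta)$ is $(C(s^2+\zeta),\delta')$-stable. If $\theta=0$, one event gives (i) for all $0<s\le c$.

**Proof.** Write $f=s^2+\zeta$.

**Step 1: the error.** We have

$$J(x)v=\sum_{m\ge1}mF_m[x,\dots,x,v],\qquad R(x)=-\sum_{m\ge2}(m-1)F_m[x,\dots,x].$$

Thus $\langle H(x)v,v'\rangle$ and $\langle b(x),v'\rangle$ are linear combinations of boundedly many empirical means of the multilinear forms

$$\langle\mathcal A,F_m[\cdots]\rangle\,\langle\mathcal A,F_{m'}[\cdots]\rangle.$$

By Cauchy–Schwarz, these forms satisfy the hypothesis of Lemma 3 up to a factor $C$, and their expectations have norm at most $C$. Similarly, $\langle g(x),v'\rangle$ is built from the forms $\varepsilon\langle\mathcal A,F_m[\cdots]\rangle$. These have mean zero and satisfy the hypothesis up to a factor $C\sigma$.

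Apply Lemma 3 to each form and each choice of two free arguments, with all other arguments equal to $\theta/s$. Every term of $b$ has degree at least two in $x$. So, except with probability $n^C\delta$, for all $x\in\mathbb B$,

$$\begin{gathered}\|H(0)-\bar H\|_{\rm op}\le C\tau,\qquad\|H(x)-H(0)\|_{\rm op}\le Cs,\\ \|b(x)\|\le Cs^2,\qquad\|\nabla b(x)\|_{\rm op}\le Cs,\\ \|g(0)\|\le C\zeta,\qquad\|g(x)-g(0)\|\le C\zeta s,\qquad\|\nabla g(x)\|_{\rm op}\le C\zeta.\end{gathered}\tag{10}$$

If $\theta=0$, the arguments $\theta/s$ do not depend on $s$, and neither does the event.

It follows that $H(x)\succeq I/(2K^2)$ and

$$\|v(x)-\bar H^{-1}g(0)\|\le C(s^2+\zeta s+\zeta\tau),\qquad\|v(x)\|\le Cf.\tag{11}$$

Taylor's formula gives $\|G(x,v)-F(v)\|\le C\|v-x\|^2$. By Lemma 2,

$$\|\Phi(x)-v(x)\|\le C\|v(x)-x\|^2\le C(s^2+\zeta^2).\tag{12}$$

Combining (11), (12) and $\|F(\Phi)-\mathcal X^*-F_1\Phi\|\le C\|\Phi\|^2$ proves (i).

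**Step 2: deleting one observation.** Replace a companion $\theta^{(i)}$ by $0$ whenever its norm exceeds $2s$. This does not affect stability. Let $v^{(i)}$ be the minimum-norm least squares solution at $\theta^{(i)}$ with observation $i$ deleted. The pair $(\theta^{(i)},v^{(i)})$ is independent of $z_i$. By (6), except with probability $2ne^{-\ell}$, for all $i$,

$$\|\phi_i(\theta^{(i)})\|\le C\ell^\beta\sqrt D,\qquad|\langle\mathcal A_i,G(\theta^{(i)},v^{(i)})\rangle-y_i|\le C\ell^\beta(s^2+\|v^{(i)}\|+\sigma).$$

In $\Psi(\theta^{(i)},v^{(i)})$, the summands other than the $i$th add up to zero. Since $\theta^{(i)}\in\mathbb B$, the lower bound on $H$ gives

$$\|v^{(i)}-v(\theta^{(i)})\|\le\frac{C\tau}{\sqrt n}\big(s^2+\|v^{(i)}\|+\sigma\big).$$

Insert $\|v^{(i)}\|\le Cf+\|v^{(i)}-v(\theta^{(i)})\|$, absorb the last term, and use $\tau\sigma=\zeta$. We obtain

$$\|v^{(i)}-v(\theta^{(i)})\|\le Cf/\sqrt n.\tag{13}$$

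**Step 3: stability of $\hat v=v(\theta)$.** We begin with a weak stability bound and improve it repeatedly. By (11) and (13), $\hat v$ is $(C\sqrt nf,n^C\delta)$-stable with companions $v^{(i)}$.

Suppose that $\hat v$ is $(a,\delta_a)$-stable, where $\delta_a\ge\delta$. Apply Lemma 3 to the forms making up $H$, with one argument equal to $\hat v/a$, two arguments free, and the others equal to $\theta/s$. Except with probability $n^C\delta_a$,

$$\|\nabla_x(H(x)\hat v)\|_{\rm op}\le C(\|\hat v\|+\tau a)\qquad\text{for all }x\in\mathbb B.$$

The first term bounds the expectations of the forms, and the second bounds their fluctuations. Together with (10) and (11), this gives $\|\nabla_x\Psi(x,\hat v)\|_{\rm op}\le C(s+\zeta+\tau a)$ on $\mathbb B$. Since

$$H(x)(v(x)-\hat v)=\Psi(\theta,\hat v)-\Psi(x,\hat v),$$

we get

$$\|v(x)-\hat v\|\le C(s+\zeta+\tau a)\|x-\theta\|\qquad\text{for all }x\in\mathbb B.\tag{14}$$

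Take $x=\theta^{(i)}$ and add (13). This yields

$$\sqrt n\,\|\hat v-v^{(i)}\|\le Cf+C\tau sa\le Cf+a/2.$$

So $\hat v$ is $(Cf+a/2,\,n^C\delta_a)$-stable, with constants that do not depend on $a$. After $\lceil\log_2n\rceil$ repetitions, $\hat v$ is $(Cf,e^{C\log^2n}\delta)$-stable with companions $v^{(i)}$. One more application gives (14) with $a=Cf$.

**Step 4: the retraction.** The derivative of $G$ in $v$ is $J(x)$, and its derivative in $x$ is $\nabla^2F(x)[\cdot,v-x]$. For $x\in\mathbb B$ and $\|v\|\le Cf$, Lemma 2 therefore gives

$$\|\Pi(G(x,v))-\Phi(\theta)\|\le C(s+\zeta)\|x-\theta\|+C\|v-\hat v\|.$$

Taking $v=v(x)$ and using (14) proves (ii). Taking $(x,v)=(\theta^{(i)},v^{(i)})$ bounds the right side by $Cf/\sqrt n$. Thus the points $\Pi(G(\theta^{(i)},v^{(i)}))$ are companions of $\Phi(\theta)$ with the required accuracy. $\blacksquare$

#### A.4.2 Completion of the Proof

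Let $C_1\ge1$ dominate the constants in Lemmas 2 and 5. Put $T=\lceil4\log_2n\rceil$ and

$$a_0=C_1\rho,\qquad a_{t+1}=2C_1a_t^2,\qquad s_t=a_t+2C_1\zeta.$$

Then $2C_1a_t=(2C_1^2\rho)^{2^t}$. If the constant $c$ of the theorem is small enough, then $s_t$ decreases and $C_1(s_t^2+\zeta)\le s_{t+1}$.

Set $\theta_0=\Pi(\mathcal X^0)$ and $\theta_{t+1}=\Phi(\theta_t)$. By Lemma 2, $\theta_0$ is $(s_0,e^{-\ell/2})$-stable. By Lemma 5 and induction, $\theta_t$ is $(s_t,e^{Ct\log^2n-\ell/2})$-stable for $t\le T$.

The whole proof applies Lemma 5 at $O(nT)$ points. The total exceptional probability is at most $\exp(C\log^3n-\ell/2)\le e^{-\ell/4}$, and we work outside this event. For $t\le T$, part (i) shows that the least squares solution is unique, that $\mathcal X^{t+1}=F(\theta_{t+1})$, and that

$$\|\mathcal X^{t+1}-\mathcal X^*-\mathcal N\|\le C(a_t^2+\zeta^2+\zeta\tau).$$

This is (4) up to time $T+1$. For later times we distinguish two cases.

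**Case 1: $\zeta\ge n^{-2}$.** Here $a_T\le2^{-2^T}\le\zeta$, so $\zeta\le s_T\le C\zeta$. For $1\le t\le T$ and $0\le j\le n$, the points

$$\theta_{t-1}+\frac jn(\theta_t-\theta_{t-1})$$

are $(s_0,e^{C\log^3n-\ell/2})$-stable, being fixed convex combinations of stable points. Consecutive points are within $2s_0/n\le s_0/\sqrt n$ of each other. Applying (ii) along each segment gives

$$\|\theta_{t+1}-\theta_t\|\le\tfrac12\|\theta_t-\theta_{t-1}\|.$$

Hence $\|\theta_{T+1}-\theta_T\|\le n^{-4}\le s_T/(2\sqrt n)$. By (ii) at $\theta_T$ with $s=s_T$, the map $\Phi$ sends the ball of radius $s_T/\sqrt n$ about $\theta_T$ into itself. All later iterates lie in this ball, and (i) gives (4).

**Case 2: $\zeta<n^{-2}$.** Use (i) at $\theta=0$ and let $s$ decrease to $\sqrt n\|x\|$. Since $\zeta\le\tau$, all $x$ with $\|x\|\le1/n$ satisfy

$$\|\Phi(x)\|\le C_1(n\|x\|^2+\zeta),\qquad\|F(\Phi(x))-\mathcal X^*-\mathcal N\|\le C(n\|x\|^2+\zeta\tau).\tag{15}$$

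Put $a'_T=a_T$ and $a'_{t+1}=2C_1n(a'_t)^2$. Since $n\le2^{2^T}$, for $t\ge T$ we have

$$2C_1na'_t=\big(n(2C_1^2\rho)^{2^T}\big)^{2^{t-T}}\le(4C_1^2\rho)^{2^t}.$$

The first bound in (15) and $8C_1^2n\zeta\le1$ give, by induction, $\|\theta_t\|\le a'_t+2C_1\zeta\le1/n$ for all $t\ge T$. The second bound in (15) and $n\zeta\le\tau$ then give (4). $\blacksquare$

### A.5 Proof of Corollary 1

For the stated $t$, the first term of (4) is at most $\sigma/n$. The right side of (4) is therefore $o(\sigma\sqrt{D/n})$. Also $\mathbb E\|\mathcal N\|^2\le K^4\,\mathbb E\|g(0)\|^2\le C\sigma^2D/n$, which proves the first claim.

In the isotropic case, $\|\mathcal N\|=\|n^{-1}\sum_i\eta_i\|$, where the vectors $\eta_i=\varepsilon_i\phi_i(0)$ are i.i.d. and centered with covariance $\sigma^2I_D$. Thus $\mathbb E\|\mathcal N\|^2=\sigma^2D/n$, and

$$\operatorname{Var}\|\mathcal N\|^2\le n^{-3}\,\mathbb E\|\eta_1\|^4+2\sigma^4D/n^2\le C\sigma^4D/n^2.$$

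Chebyshev's inequality proves the second claim. $\blacksquare$

### A.6 Proof of Theorem 2

Here $F(B,\Theta)=(1+B)(e_1+\Theta_1)\circ\cdots\circ(e_1+\Theta_d)$, with $\Theta_k\in e_1^\perp$. Write $a_{1k}=L_k(u_k+\omega_ke_1)$, where $L_k>0$ and $u_k\perp e_1$ is a unit vector. Then $L_k/\sqrt p\to1$ and $\omega_k\to0$ in probability.

Put $\alpha=\rho/\sqrt d$, $\theta=(0,\alpha u_1,\dots,\alpha u_d)$ and $\mathcal X^0=F(\theta)$. Since $\|\theta\|=\rho$, the first claim follows from Lemma 1.

For $v=(B,\Theta)$, let $E(v)=\langle\mathcal A_1,G(\theta,v)\rangle-y_1$. Direct expansion gives, uniformly in $v$,

$$\frac{E(v)}{\prod_kL_k}=\alpha^{d-1}\Big(\alpha B+\sum_k\langle u_k,\Theta_k\rangle-(d-1)\alpha\Big)+o_P(1)(1+\|v\|).\tag{16}$$

As $E$ is affine, it vanishes at a point $\tilde v=(1-1/d+o_P(1))\theta$.

The span of $T_{\mathcal X^0}$ and $\mathcal X^*$ has dimension at most $D+1$ and is independent of $\mathcal A_2,\dots,\mathcal A_n$. By Lemma 4 and Lemma 3 with $m=0$, uniformly on this span,

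$$\frac1n\sum_{i\ge2}\langle\mathcal A_i,\mathcal W\rangle^2=(1+o_P(1))\|\mathcal W\|^2.$$

Comparing the objective values at the minimizer $\hat v$ and at $\tilde v$ gives

$$E(\hat v)^2/n+(1+o_P(1))\|G(\theta,\hat v)-\mathcal X^*\|^2\le(1+o_P(1))\|G(\theta,\tilde v)-\mathcal X^*\|^2.$$

By Lemma 1, $\|G(\theta,v)-\mathcal X^*\|$ differs from $\|v\|$ by at most $C\rho(\rho+\|v\|)$. So, with probability tending to one,

$$\|\hat v\|\le(1-1/d)\rho+C\rho^2,\qquad|E(\hat v)|\le\sqrt n=o(p^{d/2}).$$

Now (16) yields

$$\sqrt d\,\|\hat v\|\ge\sum_k\langle u_k,\widehat\Theta_k\rangle\ge(d-1)\alpha-C\rho^2.$$

Hence $\|\hat v\|=(1-1/d)\rho+O(\rho^2)$. As in (12), $\|\Phi(\theta)-\hat v\|\le C\rho^2$, and the second claim follows from Lemma 1. $\blacksquare$

### A.7 Proof of Lemma 4

Isotropy follows from independence. For the moment bound, let $\mathcal W_j$ be the mode-1 slices of $\mathcal W$. Conditioning on $a_2,\dots,a_d$ and then applying Minkowski's inequality gives

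$$\|\langle a_1\circ\cdots\circ a_d,\mathcal W\rangle\|_{L_q}\le K_0\sqrt q\,\Big(\sum_j\|\langle a_2\circ\cdots\circ a_d,\mathcal W_j\rangle\|_{L_q}^2\Big)^{1/2}.$$

Induction on $d$ finishes the proof. $\blacksquare$

### A.8 Proof of Theorem 3

The sample size condition says that $\kappa\mu\tau\le c$. Since $1+\sigma\le2\mu$, the first hypothesis of Theorem 1 holds. It remains to prove stability. All bounds below hold except with total probability $n^Ce^{-\ell}\le e^{-\ell/2}$. Note that $p_kr_k\le D$, because $r_k^2\le\prod_jr_j$.

**The projectors.** For a standard Gaussian vector $a$ and fixed $h$, we have $\mathbb E[\langle a,h\rangle^2(aa^\top-I)]=2hh^\top$. Conditioning on the other modes shows that

$$\Omega_k:=\mathbb E\widehat\Omega_k=\mathcal M_k(\mathcal X^*)\mathcal M_k(\mathcal X^*)^\top.$$

This matrix has rank $r_k$, and its nonzero eigenvalues are at least $1$. The form $y^2(\langle a_k,x\rangle\langle a_k,x'\rangle-\langle x,x'\rangle)$ has $L_q$ norm at most $C\mu q^{2\beta}$ at unit vectors. Lemma 3 with $m=0$ and $M=p_k$ gives

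$$\|\widehat\Omega_k-\Omega_k\|_{\rm op}\le C\mu\tau/\sqrt{r_k}.$$

Let $\widehat\Omega_k^{(i)}$ omit the $i$th summand, and let $\widehat P_k^{(i)}$ be its leading projector. By (6), that summand has norm at most $C\mu\ell^{2\beta}p_k/n\le C\mu\tau$. Both matrices are thus within $1/4$ of $\Omega_k$ in operator norm. The Davis–Kahan theorem gives

$$\|\widehat P_k-U_kU_k^\top\|\le C\mu\tau,\qquad\|\widehat P_k-\widehat P_k^{(i)}\|\le C\|(\widehat\Omega_k-\widehat\Omega_k^{(i)})\widehat P_k^{(i)}\|\le C\mu\tau/\sqrt n.\tag{17}$$

The last step uses the independence of $\widehat P_k^{(i)}$ from $z_i$, and (6) with $p_kr_k$ coordinates.

**The core.** Put $V_k=\widehat P_kU_k=U_k+W_k$. By (17), $W=(W_1,\dots,W_d)$ is $(1,n^Ce^{-\ell})$-stable, with companions built from the $\widehat P_k^{(i)}$. Also $\widehat P_k=V_k(V_k^\top V_k)^{-1}V_k^\top$. Define

$$\bar{\mathcal Y}=\frac1n\sum_iy_i\mathcal A_i,\qquad\mathcal E(W)=(\bar{\mathcal Y}-\mathcal X^*)\times_{k=1}^d(U_k+W_k)^\top.$$

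Then

$$\mathcal X^0=\mathcal X^*\times_{k=1}^d\widehat P_k+\mathcal E(W)\times_{k=1}^dV_k(V_k^\top V_k)^{-1}.\tag{18}$$

The homogeneous parts of $\langle\mathcal E(W),\mathcal B\rangle$ are centered empirical means of multilinear forms with $L_q$ norms at most $C\sqrt\mu\,q^d$. By Lemma 3, $\mathcal E$ and its derivative have norm at most $C\sqrt\mu\,\tau$ within distance $n^{-1/2}$ of $W$.

In the first term of (18), changing one projector by $\Delta$ changes the tensor by at most $\kappa\|\Delta\|$. Therefore (17) and (18) give

$$\|\mathcal X^0-\mathcal X^*\|\le C\kappa\mu\tau,\qquad\big\|\mathcal X^0-\bar{\mathcal Y}\times_{k=1}^d\widehat P_k^{(i)}\big\|\le C\kappa\mu\tau/\sqrt n.$$

Finally, (6) with $\prod_kr_k\le D$ coordinates gives

$$\big\|n^{-1}y_i\mathcal A_i\times_{k=1}^d\widehat P_k^{(i)}\big\|\le C\sqrt\mu\,\tau/\sqrt n.$$

So $\mathcal X^0-\mathcal X^*$ is $(C\kappa\mu\tau,e^{-\ell/2})$-stable, with companions $(\bar{\mathcal Y}-n^{-1}y_i\mathcal A_i)\times_{k=1}^d\widehat P_k^{(i)}-\mathcal X^*$. $\blacksquare$
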